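\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Fork-Join Replication with $d$-wise Independent Exponential Replicas: From $\ln K$ via $\ln\ln K$ to $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a blocking fork-join system with $K$ servers and $K$ unit-mean exponential tasks per job. Poloczek and Ciucu showed that replicating unfinished tasks on idle servers cuts the mean service time of a job from about $\ln K$ to $1$, provided that all replicas are independent. We determine how far this assumption can be weakened. In our model the tasks are i.i.d., replicas are numbered in launch order and run until their task completes, and only every $d$ replicas of a task need be independent.

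In the worst case over such joint laws, the best policy has mean job service time $\Theta(\ln K)$ for $d=2$, $\ln\ln K+\mathcal{O}(1)$ for $d=3$, and $1+o(1)$ for $d\ge4$. Thus $4$-wise independence asymptotically preserves the whole stability region, whereas under $3$-wise independence the region can shrink to zero. For each large $K$, the lower bounds come from one law that defeats all adaptive, randomized policies, including those that know the law. Such a law cannot be exchangeable. We also show that, under $4$-wise independence, the original policy has mean job service time at most $\pi/2$ for every $K$.
\end{abstract}

\section{Introduction}
A parallel job is as slow as its slowest task. As jobs are spread over more servers, more capacity is lost in waiting for a few stragglers. If a job must finish before the next one starts, this loss affects both latency and the arrival rate that the system can sustain.

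A standard remedy, familiar from the backup tasks of MapReduce~\cite{DG}, is to let idle servers run further copies of unfinished tasks. Poloczek and Ciucu~\cite{PC} formalized it as \emph{Fork-Join with Replication} (FJR). For $K$ servers and independent exponential replicas, they proved that FJR enlarges the stability region by a factor of about $\ln K$. They attributed the gain largely to these assumptions, and used simulations to examine replicas with a common additive component.

That model has a single correlation parameter, and uncorrelated replicas are automatically mutually independent. In general the two properties are far apart. FJR ends up running $K$ copies of one task, while measurements of pairs or triples of copies reveal only low-order marginals. We therefore ask whether some fixed order $d$ of independence secures the logarithmic gain, either for FJR or for a better policy.

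We answer this question for i.i.d.\ tasks whose replicas have unit-mean exponential service times, are numbered in launch order, and are cancelled only when their task completes. Let $V_d(K)$ be the mean job service time of the best policy under the worst $d$-wise independent law. With $H_K$ the $K$th harmonic number, we prove
\[
V_1(K)=H_K,\qquad V_2(K)=\Theta(\ln K),\qquad V_3(K)=\ln\ln K+\mathcal{O}(1),\qquad V_d(K)=1+o(1)\quad(d\ge4).
\]
The first value is immediate. The second says that pairwise independent replicas can limit every policy to a constant-factor gain over no replication. Independence of triples is exponentially better, but still cannot guarantee stability at any fixed arrival rate as $K$ grows. Independence of quadruples is asymptotically as good as full independence.

The main contribution is the pair of lower bounds. Their difficulty is that the law is fixed before the policy, which can choose adaptively and at random when to launch each replica. We construct a law that slows down all launch schedules at once. The value $1+o(1)$ needs a new policy, which randomizes the number of replicas over many scales.

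We give two applications. The first is a response time bound for FJR that needs only $4$-wise independence and does not depend on $K$. The second concerns exchangeable replicas, for which pairwise independence already allows a bounded mean service time. It shows that dependence on the launch order is essential to our lower bounds.

Section~\ref{sec:model} sets up the model and reviews earlier work, and Section~\ref{sec:elem} derives two elementary estimates. The main results are proved in Section~\ref{sec:theory} and applied in Section~\ref{sec:app}. Section~\ref{sec:con} concludes.

\section{Replication Models and Related Work}\label{sec:model}
There are $K\ge3$ identical servers, and each job consists of $K$ tasks. Jobs arrive according to a stationary ergodic process of rate $\lambda$, independent of all service times, and are served in FIFO order. The system is \emph{blocking}: a job starts only after its predecessor has finished.

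The $j$th replica of task $i$ to be launched needs service time $x_{i,j}$. The original counts as $j=1$, and simultaneous launches are numbered arbitrarily. We use the \emph{purging} model of~\cite{PC}: a replica holds its server until some replica of the same task finishes, and then all replicas of that task are removed. A task therefore has at most $K$ replicas. Time is measured from the start of the job. We write $\tau_i$ for the completion time of task $i$, and $x:=\max_i\tau_i$ for the service time of the job.

\subsection{Replication Policies}
A \emph{policy} is a measurable rule, defined for every history, that decides when to launch replicas of unfinished tasks on idle servers. It may use past launches and completions, an independent random seed, and the law of the service times. It may leave servers idle and postpone originals. It cannot see service times in advance or abort a replica of an unfinished task.

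An \emph{FJR policy} launches all originals at time $0$ and immediately assigns every freed server to some unfinished task. The rule for choosing that task is arbitrary.

When a policy is applied afresh to each job, the system is a single-server queue with i.i.d.\ service times distributed as $x$. It is stable if $\lambda\E[x]<1$ and unstable if $\lambda\E[x]>1$~\cite{Loynes}. The stability threshold is thus $1/\E[x]$.

The closest earlier result is~\cite[Theorem~6]{PC}: with independent unit-mean exponential replicas, $x$ is $\mathrm{Erlang}(K,K)$ under FJR. For independent replicas with other marginals, latency-cost tradeoffs are studied in~\cite{WJW,AS}, and delay-optimal scheduling in~\cite{SKS}. Stability of redundant fork-join systems with heterogeneous servers is treated in~\cite{GIP}.

\subsection{Dependence Models}
Let $\I_d$ be the set of laws on $(0,\infty)^K$ with $\mathrm{Exp}(1)$ marginals under which any $d$ or fewer coordinates are independent. The \emph{rows} $(x_{i,1},\dots,x_{i,K})$ are i.i.d.\ across tasks and jobs, with a law $\nu\in\I_d$. Since replicas start at different times, we do not require $\nu$ to be symmetric in the launch index. Define
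\[
V_d(K):=\sup_{\nu\in\I_d}\ \inf_{\text{policies}}\ \E[x].
\]
All our upper bounds use policies that do not depend on $\nu$. Our estimates therefore also hold with the supremum and infimum interchanged.

Dependent replicas have been modelled by a common additive term~\cite{PC}, by a common size with random slowdowns~\cite{Zub}, and by identical copies; see the survey~\cite{AAJV}. General joint laws appear in the heavy-tail analysis of~\cite{RBB}, for a fixed number of replicas. We know of no earlier analysis of adaptive fork-join replication under limited independence.

Limited independence itself is well studied. Benjamini, Gurel-Gurevich and Peled~\cite{BGP} bounded the probability that $d$-wise independent bits all equal one, and Peled, Yadin and Yehudayoff~\cite{PYY} proved nearly matching lower bounds. Lemma~\ref{lem:surv} below is their upper bound, adapted to unequal marginals. Their lower bounds concern one symmetric event, whereas we need one law that is bad for a whole family of asymmetric events.

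A threshold between orders three and four also occurs for the construction time of linear probing, as shown by P\u{a}tra\c{s}cu and Thorup~\cite{PT}. We borrow from their constructions the idea of balancing a rare, positively correlated component by a negatively correlated one. To obtain exactly the required negative correlations we use Krivine's sine transform~\cite{Krivine}.

\section{Elementary Analytical Insights}\label{sec:elem}
We first express the work of an arbitrary policy in terms of single tasks. We then bound the probability that one task survives a given schedule.

\subsection{The Independent Model}\label{sec:indep}
Fix any policy, any $\nu\in\I_1$, and a task $i$. Run the policy with row $i$ replaced by $(\infty,\dots,\infty)$, and let $s_1\le\dots\le s_K\le\infty$ be the launch times of task $i$ in this run. We call them its \emph{virtual schedule}. They are determined by the seed and the other rows, so they are independent of row $i$. The real and virtual runs agree until task $i$ completes. Hence $\tau_i=\min_j(s_j+x_{i,j})$.

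Define the ages of the replicas, their number, and their total age by
\[
a_j(t):=(t-s_j)^+,\qquad k(t):=\#\{j:s_j\le t\},\qquad A(t):=\sum_j a_j(t)=\int_0^t k(s)\,ds .
\]
Given the virtual schedule, the task is unfinished at time $t$ with probability
\[
q(t):=\nu\big(y_j>a_j(t)\text{ for all }j\big).
\]
We add a subscript $i$ to $k$, $A$ and $q$ when several tasks are involved.

At time $t$, task $i$ occupies $k_i(t)1_{\{\tau_i>t\}}$ servers. The sum over all tasks is at most $K1_{\{x>t\}}$, with equality for FJR. Taking expectations,
\begin{equation}\label{eq:acc}
\frac1K\sum_{i=1}^K\E[k_i(t)q_i(t)]\le\P(x>t),\qquad\text{with equality for FJR policies.}
\end{equation}

For independent replicas, $q=e^{-A}$. If $\E[x]<\infty$ then $s_1<\infty$ almost surely, so $\int_0^\infty kq\,dt=1$. Integrating~\eqref{eq:acc} shows that no policy beats the value $\E[x]=1$ of~\cite{PC}. Consequently
\begin{equation}\label{eq:one}
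V_d(K)\ge1\qquad\text{for all }d.
\end{equation}
At the other extreme, identical replicas force $x\ge\max_ix_{i,1}$, while FJR always achieves $x\le\max_ix_{i,1}$. Thus $V_1(K)=H_K$.

\subsection{Beyond Independence}
\begin{lemma}\label{lem:surv}
Let $a_1,\dots,a_K\ge0$, $A:=\sum_ja_j$, and $q:=\nu(y_j>a_j\text{ for all }j)$.
\begin{enumerate}
\item[(i)] If $\nu\in\I_{2m}$, then $q\le\big(\sum_{l=0}^mA^l/l!\big)^{-1}$.
\item[(ii)] If $\nu\in\I_3$, then $q\le e^{-a_1}/(1+A-a_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $g_j:=e^{a_j}1_{\{y_j>a_j\}}-1$ has mean zero and variance $u_j:=e^{a_j}-1$. Put
\[
G:=\sum_{|J|\le m}\ \prod_{j\in J}g_j,\qquad \Phi:=\sum_{|J|\le m}\ \prod_{j\in J}u_j .
\]
Under $2m$-wise independence the terms of $G$ are orthogonal, so $\E[G^2]=\Phi$. On the event defining $q$ we have $G=\Phi$. Hence $q\le1/\Phi$.

Now expand $e^A=\sum_J\prod_{j\in J}u_j$ as a power series in the $a_j$. Every product has nonnegative coefficients, and sets with $|J|>m$ contribute only monomials of degree above $m$. So $\Phi\ge\sum_{l\le m}A^l/l!$, which proves (i).

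For (ii), condition on $y_1>a_1$. The other coordinates remain pairwise independent and exponential, so (i) applies to them with $m=1$.
\end{proof}

Let $W_i:=A_i(\tau_i)$ be the total server time spent on task $i$. Condition on the virtual schedule and apply (i) at the time when $A_i$ reaches $A$. This gives, for every policy,
\begin{equation}\label{eq:work}
\P(W_i>A)\le 2/A^2\qquad(\nu\in\I_4).
\end{equation}
For $d=2,3$ the bounds decay only like $1/A$, which is not integrable. We show next that a single law can impose this slow decay on every policy, to the extent needed for a lower bound.

\section{Theory}\label{sec:theory}
\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, as $K\to\infty$,
\[
V_2(K)=\Theta(\ln K),\qquad V_3(K)=\ln\ln K+\mathcal{O}(1),\qquad V_d(K)=1+o(1)\quad(d\ge4).
\]
\end{theorem}
We first construct the hard laws and analyze an arbitrary policy against them. The three cases then follow from Theorems~\ref{thm:two}, \ref{thm:three} and~\ref{thm:four}, together with~\eqref{eq:one} and the inclusion $\I_d\subseteq\I_4$ for $d\ge4$.

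\subsection{Construction of the Hard Laws}
The first lemma gives prescribed probabilities to many product sets at once, while keeping exact independence of order two or three. Throughout, $\|\cdot\|$ is the spectral norm.

\begin{lemma}\label{lem:plant}
Let $P_1,\dots,P_K$ be laws on $\mathbb R$ and let $0<\eps\le1$. Let $B_\alpha=\prod_jB_{\alpha j}$ be finitely many product sets with $p_{\alpha j}:=P_j(B_{\alpha j})\ge\eps$. Define $b_\alpha\in\mathbb R^K$ by $b_{\alpha j}:=1/p_{\alpha j}$ if $p_{\alpha j}<1$, and $b_{\alpha j}:=0$ otherwise. Suppose that $v_\alpha\ge0$ satisfy
\begin{equation}\label{eq:cond}
\sum_\alpha v_\alpha\le\frac{\eps^2}6,\qquad\Big\|\sum_\alpha v_\alpha b_\alpha b_\alpha^{\top}\Big\|\le\frac18 .
\end{equation}
Then, for $d\in\{2,3\}$, there is a $d$-wise independent law with marginals $P_j$ under which every $B_\alpha$ has probability at least $\eps^{d-2}v_\alpha/3$.
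\end{lemma}
\begin{proof}
Let $g_{\alpha j}:=1_{B_{\alpha j}}/p_{\alpha j}-1$. It has mean zero under $P_j$ and takes values in $[-1,1/\eps]$. For a set $J$ of at most $d$ coordinates, put
\[
\Gamma_J(y):=\sum_{j,l\in J,\ j<l}\ \sum_\alpha v_\alpha\, g_{\alpha j}(y_j)\,g_{\alpha l}(y_l).
\]

\emph{Step 1: a measure that favors the sets $B_\alpha$.} Define a measure $\kappa$ on $[-\eps,1]$, with $\delta$ denoting a point mass, by
\[
\kappa:=\frac{\delta_1}{1+\eps}+\frac{\delta_{-\eps}}{\eps(1+\eps)}\qquad(d=2),
\]
\[
\kappa:=\frac{\eps\,\delta_1}{(1+\eps)(2-\eps)}+\frac{8(1-\eps)\,\delta_{\eps/2}}{3\eps^2(2-\eps)}+\frac{(2+\eps)\,\delta_{-\eps}}{3\eps^2(1+\eps)}\qquad(d=3).
\]
By direct computation, its first moment is $0$ and its second moment is $1$. For $d=3$ its third moment is $0$ as well. Its total mass is at most $3/\eps^2$, and $\kappa(\{1\})\ge\eps^{d-2}/3$.

Let $Q$ be the measure with density
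\[
\sum_\alpha v_\alpha\int\prod_{j=1}^K\big(1+\eta\, g_{\alpha j}(y_j)\big)\,\kappa(d\eta)
\]
with respect to $\bigotimes_jP_j$. All factors are nonnegative. By~\eqref{eq:cond}, $Q$ has total mass $M\le1/2$. At $\eta=1$ the product is a probability density supported on $B_\alpha$, so $Q(B_\alpha)\ge\eps^{d-2}v_\alpha/3$. By the moments of $\kappa$, the marginal of $Q$ on $J$ has density $M+\Gamma_J$.

\emph{Step 2: cancelling the correlations.} We construct a law $R$ whose marginal on each $J$ has density $1-\Gamma_J/(1-M)$. Draw two candidates $y_j^+,y_j^-\sim P_j$ for each $j$, all independently, and set
\[
D_{\alpha j}:=g_{\alpha j}(y_j^+)-g_{\alpha j}(y_j^-),\qquad C:=\frac1{1-M}\sum_\alpha v_\alpha D_\alpha D_\alpha^\top .
\]
Almost surely $|D_{\alpha j}|\le b_{\alpha j}$. So the entries of $C$ are dominated in absolute value by those of $2\sum_\alpha v_\alpha b_\alpha b_\alpha^\top$, and $\|C\|\le1/4$.

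Let $S_{jl}:=\sin(\pi C_{jl}/2)$. The entrywise product satisfies Schur's inequality $\|X\circ Y\|\le\|X\|\|Y\|$~\cite[Ch.~5]{HJ}. The sine series therefore gives $\|S\|\le\sinh(\pi/8)<1/2$. It follows that $I-S+\operatorname{diag}(S)$ is positive definite with unit diagonal.

Given the candidates, draw a centered Gaussian vector with this covariance matrix, and let $\xi\in\{\pm1\}^K$ be its vector of signs. The signs of two standard jointly Gaussian variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Hence $\xi_j\xi_l$ has conditional mean $-C_{jl}$ for $j\ne l$. Odd moments of $\xi$ vanish by symmetry. As $|J|\le3$, each pattern $\zeta\in\{\pm1\}^J$ has conditional probability
\begin{equation}\label{eq:pattern}
2^{-|J|}\Big(1-\sum_{j,l\in J,\ j<l}\zeta_j\zeta_lC_{jl}\Big).
\end{equation}

Let $R$ be the law of the selected candidates $(y_j^{\xi_j})_{j\le K}$. For a fixed pattern $\zeta$,
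\[
\zeta_jD_{\alpha j}=g_{\alpha j}(y_j^{\zeta_j})-g_{\alpha j}(y_j^{-\zeta_j}).
\]
Integrate~\eqref{eq:pattern} over the candidates $y_j^{-\zeta_j}$, $j\in J$. They are independent and each $g_{\alpha j}$ has mean zero, so the result is $2^{-|J|}(1-\Gamma_J/(1-M))$, evaluated at $(y_j^{\zeta_j})_{j\in J}$. Summing over $\zeta$ gives the required marginal density.

The law $Q+(1-M)R$ has density $1$ on every such $J$, and it dominates $Q$.
\end{proof}

We apply the lemma to the boxes
\[
B_T(\psi,n):=\Big\{y\in(0,\infty)^K:\ y_j>\min\big\{T,\tfrac14\ln(1+\psi/\sqrt j)\big\}\ \text{ for all }j\le \min\{n,K\}\Big\}.
\]
A row in this box has $n$ slow replicas, with the earliest ones required to be the slowest. The box shrinks as $T$, $\psi$ or $n$ increases.

\begin{lemma}\label{lem:hard}
There is an absolute constant $c_0\in(0,1]$ with the following property. For $d\in\{2,3\}$ and $T>0$ there is a law $\nu^{d,T}\in\I_d$ such that
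\[
\nu^{d,T}\big(B_T(\psi,n)\big)\ge\frac{c_0\,e^{-(d-2)T}}{\psi\sqrt n}\qquad\text{whenever } e^{2T+2}\le\psi\le K\text{ and }1\le n\le K .
\]
\end{lemma}
\begin{proof}
Let $\eps:=e^{-T-1}$. Rounding $\psi$ and $n$ up costs a factor of at most $2\sqrt2$. It therefore suffices to treat pairs $\alpha=(\psi,n)$ of powers of two with $\eps^{-2}\le\psi\le2K$ and $1\le n\le2K$. Put $w_\alpha:=\psi\sqrt n$. Write the box as $\prod_j(a_{\alpha j},\infty)$, where $a_{\alpha j}=0$ for $j>n$.

An $\mathrm{Exp}(1)$ variable is the sum of two independent parts: an integer part $\ell$ with $\P(\ell\ge h)=e^{-h}$ for $h=0,1,\dots$, and a fractional part whose density is at most $2$. Draw independent fractional parts $f_1,\dots,f_K$. Given these, let $P_j$ be the law of $f_j+\ell$. In the notation of Lemma~\ref{lem:plant},
\[
p_{\alpha j}\ge e^{-a_{\alpha j}-1}\ge\eps,\qquad b_{\alpha j}\le e^{1+a_{\alpha j}}\,1_{\{f_j\le a_{\alpha j}\}} .
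\]

We show that the vectors $b_\alpha$ are nearly orthogonal on average. Let $\alpha=(\psi,n)$ and $\beta=(\psi',n')$ with $\psi\le\psi'$. For $j\le\min\{n,n',K\}$, put $z:=\psi/\sqrt j$ and $z':=\psi'/\sqrt j$. Since $\P(f_j\le a_{\alpha j})\le\min\{1,z\}$,
\[
\E[b_{\alpha j}b_{\beta j}]\le e^2(1+z)^{1/4}(1+z')^{1/4}\min\{1,z\}\le\sqrt2\,e^2\,z^{3/4}(z')^{1/4}.
\]
The last step uses $(1+z')/(1+z)\le z'/z$ and $\sqrt{1+z}\,\min\{1,z\}\le\sqrt2\,z$. Larger $j$ contribute nothing. Summing over $j$ and using $\sum_{j\le h}j^{-1/2}\le2\sqrt h$,
\[
\frac{\E\langle b_\alpha,b_\beta\rangle}{\sqrt{w_\alpha w_\beta}}\le21\left(\frac{\min\{\psi,\psi'\}}{\max\{\psi,\psi'\}}\cdot\frac{\min\{n,n'\}}{\max\{n,n'\}}\right)^{1/4}.
\]
Consequently
\[
Y_\alpha:=\sum_\beta\frac{\langle b_\alpha,b_\beta\rangle}{\sqrt{w_\alpha w_\beta}}\qquad\text{satisfies}\qquad\E[Y_\alpha]\le C_0:=21\Big(\sum_{h\in\mathbb Z}2^{-|h|/4}\Big)^2 .
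\]

Choose the weights, as functions of the fractional parts, by
\[
v_\alpha:=\frac1{w_\alpha(42+8Y_\alpha)} .
\]
Two geometric sums give $\sum_\alpha1/w_\alpha\le7\eps^2$, so the first condition in~\eqref{eq:cond} holds. For the second, the nonzero eigenvalues of the positive semidefinite matrix $\sum_\alpha v_\alpha b_\alpha b_\alpha^\top$ are those of $(v_\alpha\langle b_\alpha,b_\beta\rangle)_{\alpha,\beta}$. That matrix is similar to $(v_\alpha\sqrt{w_\alpha/w_\beta}\,\langle b_\alpha,b_\beta\rangle)_{\alpha,\beta}$, which is nonnegative and has row sums $v_\alpha w_\alpha Y_\alpha\le1/8$.

Apply Lemma~\ref{lem:plant} given the fractional parts; its construction is measurable in them. Let $\nu^{d,T}$ be the resulting unconditional law. Any $d$ coordinates have conditional law $\bigotimes_jP_j$, and $P_j$ depends on $f_j$ alone. Hence $\nu^{d,T}\in\I_d$. By Jensen's inequality, the box $\alpha$ has probability at least
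\[
\frac{\eps^{d-2}}3\,\E[v_\alpha]\ge\frac{\eps^{d-2}}{3(42+8C_0)\,w_\alpha}.\qedhere
\]
\end{proof}

\subsection{A Lower Bound for Arbitrary Policies}
We measure the progress of a schedule by the smallest $\psi$ whose box still guarantees survival. Each constant-factor increase in this quantity costs time or server capacity. For the job to finish, most virtual schedules must increase it by a power of $K$.

\begin{lemma}\label{lem:policy}
Let $\nu\in\I_1$ and $0<T\le\frac1{64}\ln K$, and let $\gamma$ be a positive continuous function on $[0,T]$. Suppose that
\[
\nu\big(B_t(\psi,n)\big)\ge\frac{\gamma(t)}{\psi\sqrt n}\qquad\text{for all }0<t\le T,\quad K^{1/8}\le\psi\le K^{1/4},\quad1\le n\le K .
\]
Then every policy satisfies
\[
\P(x\le T)\le\frac{64}{\ln K}\int_0^T\frac{dt}{\gamma(t)}+\frac{K^{-1/8}}{\sqrt{\gamma(T)}} .
\]
\end{lemma}
\begin{proof}
For the virtual schedule of a task, define
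\[
\Psi(t):=\max\Big\{K^{1/8},\ \max_j\sqrt j\,\big(e^{4a_j(t)}-1\big)\Big\}.
\]
This function is nondecreasing and locally Lipschitz, with $\Psi(0)=K^{1/8}$. Only indices $j\le k(t)$ are aging at time $t$, so $\Psi'\le4\Psi+4\sqrt k$ almost everywhere.

Let $0<t\le T$, and suppose that $\Psi(t)\le K^{1/4}$ and $k(t)\ge1$. We have
\begin{equation}\label{eq:ages}
a_j(t)\le\min\big\{t,\tfrac14\ln(1+\Psi(t)/\sqrt j)\big\}\quad\text{for all }j,\qquad a_j(t)=0\quad\text{for }j>k(t).
\end{equation}
So every row in $B_t(\Psi(t),k(t))$ survives beyond time $t$, and $q\ge\gamma/(\Psi\sqrt k)$. Thus, as long as $\Psi\le K^{1/4}$,
\[
(\ln\Psi)'\le4+\frac{4\sqrt k}{\Psi}\le4+\frac{4kq}\gamma\qquad\text{almost everywhere.}
\]
This also holds when $k=0$.

Let $E_i$ be the event that $\Psi(T)>K^{1/4}$ for task $i$. On $E_i$, integrate up to the time at which $\Psi$ reaches $K^{1/4}$. Since $4T\le\frac1{16}\ln K$, we get $\int_0^Tk_iq_i/\gamma\,dt\ge\frac1{64}\ln K$. Markov's inequality and~\eqref{eq:acc} now give
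\begin{equation}\label{eq:few}
\frac1K\sum_i\P(E_i)\le\frac{64}{\ln K}\int_0^T\frac{dt}{\gamma(t)} .
\end{equation}

Let $F_i$ be the event that row $i$ lies in $B_T(K^{1/4},K)$. These events are independent and have a common probability $p\ge\gamma(T)K^{-3/4}$. Moreover, $F_i$ is independent of $E_i$, which depends only on the virtual schedule. By~\eqref{eq:ages}, task $i$ is unfinished at time $T$ on $F_i\setminus E_i$. With $Z:=\sum_i1_{F_i}$, we therefore have
\[
\E\big[Z1_{\{x\le T\}}\big]\le\sum_i\P(F_i\cap E_i)=p\sum_i\P(E_i).
\]
Since $\E|Z-Kp|\le\sqrt{Kp}$, it follows that
\[
Kp\,\P(x\le T)\le p\sum_i\P(E_i)+\sqrt{Kp}.
\]
Divide by $Kp$ and apply~\eqref{eq:few}.
\end{proof}

\subsection{Pairwise Independent Replicas}
\begin{theorem}\label{thm:two}
For all sufficiently large $K$ there is a law in $\I_2$ under which every policy has $\E[x]\ge\frac{c_0}{512}\ln K$. Conversely, one policy has $\E[x]\le1+H_K/2$ under every law in $\I_2$.
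\end{theorem}
\begin{proof}
Take $T:=\frac{c_0}{256}\ln K$ and $\nu:=\nu^{2,T}$. For large $K$ we have $e^{2T+2}\le K^{1/8}$. Since $B_t\supseteq B_T$ for $t\le T$, Lemma~\ref{lem:policy} applies with $\gamma\equiv c_0$. It gives $\P(x\le T)\le\frac14+o(1)$, uniformly over policies. Hence $\E[x]\ge T/2$ for large $K$.

For the upper bound, launch all originals and wait until $\lceil K/2\rceil$ have finished. This takes mean time $H_K-H_{\lfloor K/2\rfloor}\le1$. Then duplicate every remaining task. The further time needed is at most $\max_i\min\{x_{i,1},x_{i,2}\}$, whose mean is $H_K/2$.
\end{proof}

\subsection{Three-wise Independent Replicas}
\begin{theorem}\label{thm:three}
There is an absolute constant $C_1$ such that, for all sufficiently large $K$, some law in $\I_3$ forces
\[
\E[x]\ge\ln\ln K-C_1
\]
for every policy. Conversely, every FJR policy has $\E[x]\le\ln\ln K+4$ under every law in $\I_3$.
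\end{theorem}
In this worst case, therefore, no policy improves on FJR by more than an additive constant.
\begin{proof}
Let $L:=\lfloor\ln\ln K\rfloor$. Take $K$ so large that $1\le L\le\frac1{64}\ln K$ and $e^{2L+2}\le K^{1/8}$. Define
\[
\nu:=\sum_{l=1}^L\omega_l\,\nu^{3,l},\qquad\omega_l:=\frac{e^{l/2}}{\sum_{h=1}^Le^{h/2}}\ge\tfrac13e^{(l-L)/2}.
\]
All components have the same three-dimensional marginals, so $\nu\in\I_3$. For $0<t\le L$, keep only the component $l=\lceil t\rceil$ and use $B_t\supseteq B_l$. By Lemma~\ref{lem:hard}, the hypothesis of Lemma~\ref{lem:policy} holds with
\[
\gamma(t):=\frac{c_0}5\,e^{-(t+L)/2}.
\]
As $e^L\le\ln K$, we obtain for all $0<T\le L$
\[
\P(x\le T)\le\frac{640}{c_0}\,e^{-(L-T)/2}+\sqrt{\frac{5\ln K}{c_0}}\;K^{-1/8}.
\]
Integrating over $T$ gives $\E[x]\ge L-1280/c_0-o(1)$, uniformly over policies.

For the upper bound, note that $a_1(t)=t$ under FJR. Lemma~\ref{lem:surv}(ii) gives, for every $T>0$,
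\[
\int_0^Te^tk(t)q(t)\,dt\le\int_0^T\frac{1+(k(t)-1)}{1+A(t)-t}\,dt\le T+\ln(1+KT)\le2T+\ln K .
\]
Using equality in~\eqref{eq:acc},
\[
e^T\,\P(x>T)\le1+\int_0^Te^t\,\P(x>t)\,dt\le1+2T+\ln K .
\]
Integrating this tail bound from $T_0:=\ln\ln K>0$ yields $\E[x]\le T_0+1+(3+2T_0)e^{-T_0}\le T_0+4$.
\end{proof}

\subsection{Four-wise Independent Replicas}
At order four the logarithmic gain returns, whichever tasks FJR chooses to replicate.

\begin{theorem}\label{thm:pi}
For every $K$ and every $\nu\in\I_4$, every FJR policy has $\E[x]\le\pi/2$. It is therefore stable for $\lambda<2/\pi$.
\end{theorem}
\begin{proof}
Integrate the equality in~\eqref{eq:acc}, substitute $dA=k\,dt$, and apply Lemma~\ref{lem:surv}(i):
\[
\E[x]\le\int_0^\infty\frac{dA}{1+A+A^2/2}=\frac\pi2 .\qedhere
\]
\end{proof}

The remaining constant factor can be removed asymptotically. A policy cannot skip launch indices, but it can choose how many replicas to run. If the possible numbers are widely separated, each choice spends nearly all of its work on a different block of indices. The policy can thus sample blocks at random, and its own coins supply the missing independence.

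\begin{theorem}\label{thm:four}
There is a sequence of randomized policies, not depending on $\nu$, for which $\sup_{\nu\in\I_4}\E[x]\le1+o(1)$ as $K\to\infty$.
\end{theorem}
\begin{proof}
Fix an integer $n\ge2$. Put $N:=n^3$ and $\bar k:=\lceil K^{2/3}\rceil$, and take $K$ so large that $\bar k\ge N^{n^4N^3}$. All estimates below are uniform in $\nu\in\I_4$.

\emph{Step 1: a schedule for one task.} There are $n^4$ stages. For stage $l$, choose $m_l$ uniformly from
\[
M_l:=\{(l-1)N^3+1,\dots,lN^3\},
\]
independently of everything else. In that stage, raise the number of replicas to $N^{m_l}$ and run them for time $N^{-m_l-1}$. After the last stage, raise the number to $\bar k$. The schedule stops when the task completes. A full stage uses server time $1/N$, and all stages together last at most $1/N$.

Let $W$ be the total server time used. We claim that
\begin{equation}\label{eq:W}
\E[W]\le1+4/n .
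\end{equation}
Let $y$ be the row of the task, and put
\[
Z_m:=\#\{j:\ N^{m-1}<j\le N^m,\ y_j\le N^{-m-1}\}.
\]
If $Z_{m_l}\ge1$, the task completes by the end of stage $l$. From the exponential marginals and pairwise independence,
\[
\frac1N-\frac2{N^2}\le\E[Z_m]\le\frac1N,\qquad\E\binom{Z_m}2\le\frac1{2N^2},\qquad\operatorname{Var}\Big(N^{-3}\sum_{m\in M_l}Z_m\Big)\le N^{-4}.
\]
Let $U_l:=N^{-3}\sum_{m\in M_l}1_{\{Z_m\ge1\}}$. Since $0\le Z_m-1_{\{Z_m\ge1\}}\le\binom{Z_m}2$, these estimates give $\E|U_l-1/N|\le4/N^2$.

Given the row, the choices $m_l$ are independent. The task therefore survives the first $l$ stages with probability at most
\[
\E\prod_{h\le l}(1-U_h)\le\Big(1-\frac1N\Big)^l+\sum_{h\le l}\E\Big|U_h-\frac1N\Big|\le\Big(1-\frac1N\Big)^l+\frac{4l}{N^2}.
\]
If it survives all stages, it has used server time $n^4/N=n$. Beyond that point we use~\eqref{eq:work}. Altogether,
\[
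\E[W]\le\frac1N\sum_{l=0}^{n^4-1}\left[\Big(1-\frac1N\Big)^l+\frac{4l}{N^2}\right]+\int_n^\infty\frac{2\,dA}{A^2}\le1+\frac2n+\frac2n ,
\]
which proves~\eqref{eq:W}.

\emph{Step 2: the policy.} Let $\Delta:=(1+5/n)/K$. Task $i$ starts an independent copy of this schedule at time $(i-1)\Delta$. Declare a \emph{failure} if a scheduled launch finds no idle server, or if the job is unfinished at time $1+7/n$. After a failure, abandon the schedules and keep all servers busy on unfinished tasks.

\emph{Step 3: failure is unlikely.} Run the same schedules with unlimited servers. Let $G_{i,h}\in[0,\bar k]$ be the largest number of servers used by task $i$ during the interval $[h\Delta,(h+1)\Delta)$. For fixed $h$, these variables are independent over $i$.

The usage of task $1$ is nondecreasing until it drops to zero. So $G_{1,h}$ is at most its average usage in the next interval, except in the last two intervals with nonzero usage. Thus $\sum_hG_{1,h}\le W/\Delta+2\bar k$. The usage of task $i$ has the same law as that of task $1$, shifted by $i-1$ intervals. For every $h$ and all large $K$, \eqref{eq:W} then gives
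\[
\sum_i\E[G_{i,h}]\le\frac{\E[W]}\Delta+2\bar k\le K\Big(1-\frac1{n+6}\Big).
\]
The variance of $\sum_iG_{i,h}$ is at most $\bar kK$. By Bernstein's inequality, this sum exceeds $K$ with probability at most $\exp(-c_nK^{1/3})$, for some $c_n>0$. Only $\mathcal O(K)$ intervals meet $[0,1+7/n]$. So with probability $1-o(1)$, $K$ servers suffice throughout that period.

Every schedule finishes its stages by time $1+6/n$. A task still unfinished at time $1+7/n$ has therefore used server time at least $\bar k/n$. By~\eqref{eq:work}, the probability that some task does so is at most $2Kn^2/\bar k^2=o(1)$. The real system agrees with the unlimited one until a failure. Hence the failure probability is at most some $p_K\to0$.

\emph{Step 4: the cost of failure.} After a failure all $K$ servers are busy until the job ends, so
\[
x\le1+\frac7n+\frac1K\sum_iW_i\,1_{\{\text{failure}\}}.
\]
Since~\eqref{eq:work} holds for every policy, including this one,
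\[
\E\big[W_i1_{\{\text{failure}\}}\big]\le\int_0^\infty\min\{p_K,2/A^2\}\,dA=2\sqrt{2p_K}.
\]
Thus $\E[x]\le1+7/n+o(1)$ for each fixed $n$. Letting $n$ grow slowly enough with $K$ completes the proof.
\end{proof}

\section{Applications}\label{sec:app}
We now pass from stability to response times, and then examine the effect of symmetry among the replicas.

\subsection{Response Times under FJR}
The response time bounds of~\cite{PC} build on Kingman's martingale inequality~\cite{Kingman}. For a stable FIFO GI/GI/1 queue with service time $x$ and interarrival time $t_1$, it states the following. If $\theta>0$ and $\E[e^{\theta x}]\,\E[e^{-\theta t_1}]\le1$, then the stationary waiting time is at least $\sigma$ with probability at most $e^{-\theta\sigma}$. Four-wise independence is enough to apply it uniformly in $K$.

\begin{theorem}
Assume renewal arrivals of rate $\lambda<2/\pi$, and put
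\[
\phi(\theta):=1+\frac\pi2\theta+\frac{6\theta^2}{1-2\theta}.
\]
There is $\theta\in(0,1/2)$ with $\phi(\theta)\E[e^{-\theta t_1}]\le1$. For any such $\theta$, every $K$, every $\nu\in\I_4$ and every FJR policy, the stationary response time $r$ satisfies
\[
\P(r\ge\sigma)\le\phi(\theta)\,e^{-\theta\sigma}\qquad(\sigma\ge0).
\]
\end{theorem}
\begin{proof}
For $s\ge t$ we have $q(s)\le\min\{e^{-t},2/A(s)^2\}$, because the original starts at time $0$. By equality in~\eqref{eq:acc},
\[
\E[(x-t)^+]\le\int_0^\infty\min\{e^{-t},2/A^2\}\,dA=2\sqrt2\,e^{-t/2}.
\]
Together with Theorem~\ref{thm:pi}, this gives for $0<\theta<1/2$
\[
\E[e^{\theta x}]=1+\theta\,\E[x]+\theta^2\int_0^\infty e^{\theta t}\,\E[(x-t)^+]\,dt\le\phi(\theta).
\]
At $\theta=0$, the function $\phi(\theta)\E[e^{-\theta t_1}]$ equals $1$ and has right derivative $\pi/2-1/\lambda<0$. So a suitable $\theta$ exists. The response time is the waiting time plus an independent copy of $x$, and Kingman's inequality gives the claim.
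\end{proof}
By Theorem~\ref{thm:three}, no bound that is uniform in $K$ can hold over $\I_3$, at any positive arrival rate.

\subsection{Exchangeable Replicas}
Common-component models such as that of~\cite{PC} are \emph{exchangeable}, meaning that $\nu$ is invariant under permutations of the coordinates. The next result shows that no exchangeable law can give the lower bounds of Theorems~\ref{thm:two} and~\ref{thm:three}.

\begin{theorem}
There are an absolute constant $C_2$ and, for each $K$, a policy such that $\E[x]\le C_2$ under every exchangeable $\nu\in\I_2$.
\end{theorem}
\begin{proof}
The policy has one phase for each power of two $k\le K$. Phase $k$ begins with at most $K/k$ unfinished tasks and raises the number of replicas of each to $k$. It ends when at most $K/(2k)$ tasks remain, so none remains after the last phase.

Let $D_k$ be the duration of phase $k$, and let $\bar F_k(t):=\nu(y_1,\dots,y_k>t)$. If $D_k>t$, then more than $K/(2k)$ rows have their first $k$ entries above $t$. By Markov's inequality, $\P(D_k>t)\le2k\bar F_k(t)$.

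Let $p:=1-e^{-t}$ and $Z:=\#\{j\le K:y_j\le t\}$. Chebyshev's inequality gives $\P(Z<Kp/2)\le4/(K(e^t-1))$. By exchangeability, given $Z$, the first $k$ entries all exceed $t$ with probability at most $(1-Z/K)^k$. Also $\bar F_k(t)\le e^{-t}$. Hence
\[
\bar F_k(t)\le\min\{e^{-t},e^{-kp/2}\}+\frac4{K(e^t-1)}\le e^{-t/2-kp/4}+\frac4{K(e^t-1)} .
\]
For $t\ge k^{-1/2}$ we have $p\ge k^{-1/2}/2$. Using $\min\{1,u\}\le\sqrt u$ and $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$, we obtain
\[
\E[D_k]\le k^{-1/2}+4k\,e^{-\sqrt k/8}+\pi\sqrt{8k/K}.
\]
The sum over all powers of two $k\le K$ is bounded by an absolute constant.
\end{proof}

\section{Conclusions}\label{sec:con}
For i.i.d.\ tasks with exponential replicas indexed by launch order, the independence assumption behind the logarithmic gain of FJR can be weakened to order four and no further. At order four, FJR keeps at least a fraction $2/\pi$ of its stability region, and a randomized policy asymptotically keeps all of it. At orders three and two there are laws that limit the stability threshold of every policy to $\mathcal O(1/\ln\ln K)$ and $\mathcal O(1/\ln K)$, and both orders are attained. Absence of correlation between replicas is therefore no guarantee that replication scales.

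The lower bounds are asymptotic, and we have not optimized their constants. They use laws that depend on $K$ and on the launch order, and they apply to policies that cancel a replica only when its task completes. The leading constant of $V_2(K)$, and the best constant in place of $\pi/2$ for FJR, remain open.

\end{document}
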